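# THE PRICE OF POSITIVITY IN SIMULTANEOUS MINIMAX ESTIMATION OF A FUNCTION AND ITS PARTIAL DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dechevsky and MacGibbon (1999) showed that truncating an estimator at zero and smoothing it preserves its $L_q$ rates. We determine how far this extends to losses measuring $\sigma$ derivatives along a coordinate in $L_q$, $1\le q<\infty$. We work in Gaussian white noise on the $d$-torus, over anisotropic Besov bodies of continuous functions with index $0<p\le q$, and ignore logarithmic factors. For $\sigma\le1/q$ their construction, applied to wavelet thresholding, is minimax for all these classes at once. For $d\ge2$ and any $\sigma>1/q$, no non-negative estimator is simultaneously minimax in the losses of orders $0$ and $\sigma$, although a signed estimator is. For a family of $d$ classes with $1\le p\le2\le q$ and Hölder exponent at least $\max\{2,\sigma\}$, we find the exact polynomial price. It is already present for first derivatives in $L_2$.

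**Mathematics Subject Classification:** Primary 62G05; Secondary 62C20, 41A29, 46E35

**Key Words and Phrases:** positivity constraint, simultaneous estimation, minimax lower bound, anisotropic Besov space, wavelet estimator

## 1 Introduction

We ask whether an estimator which is optimal for many classes and losses at once can also be non-negative. For a single norm there is no difficulty, since passing to a nearly closest non-negative function changes the error by a bounded factor. But this correction depends on the norm. The following one, from [Dechevsky *et al.* (1999)], does not.

**Definition 1.** *Let $\Phi$ be a smooth even probability density supported in the unit ball, and $\Phi_\varepsilon=\varepsilon^{-d}\Phi(\cdot/\varepsilon)$. The pos-$\varepsilon$ smooth of $\hat f$ is $\hat f_{+,\varepsilon}=\Phi_\varepsilon*\max\{\hat f,0\}$.*

Their Theorem 2.1 shows that it preserves $L_q$ rates over very general smoothness classes (our $q$ is their $p_1$). They conclude that one constrained estimator is optimal for many spaces and error measures together. They also remark, without an example, that the theorem cannot be extended to losses of order $\sigma>0$, because its proof uses the lattice property.

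We show that, for minimax rates on the anisotropic scale, the limit is $\sigma=1/q$, and that it binds every estimator. The obstruction is geometric. A smooth function with a small negative dip can be made non-negative by adding a needle-shaped bump, parallel to any one of the axes. The resulting functions lie in different classes and cannot be distinguished statistically. A signed estimator can omit the bump. A non-negative one must fill the dip, and for $\sigma>1/q$ no filling is cheap in all directions.

Corrections which do not increase $L_2$-type errors are given in [Gajek (1986)] and [Glad *et al.* (2003)], and variable bounds are treated in [Dechevsky *et al.* (2009)]. Truncation is bounded on Besov spaces of order $0<\sigma<1+1/q$ ([Bourdaud *et al.* (1991)], [Oswald (1992)]), but this controls the size of $\hat f_+$ and not its error.

Without constraints, simultaneous near-optimality goes back to [Donoho *et al.* (1995)]. For anisotropic classes see [Neumann (2000)], [Kerkyacharian *et al.* (2001)] and [Lepski (2015)], and for partial derivatives [Lepski (2016)]. Lower bounds based on indistinguishable members of different classes are familiar for linear functionals [Cai *et al.* (2005)]. In our problem adaptation alone has no polynomial cost. We know of no earlier result in which positivity of the estimator creates one for these losses.

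Section 2 states the general results and Section 3 applies them. Section 4 contains the proofs and Section 5 some remarks. Notation is collected in Appendix 0.

## 2 General results about non-negative estimators

We observe $dY=f\,dx+N^{-1/2}dW$ on $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. Estimators may be randomized. Fix $1\le q<\infty$. Let $\Delta_{i,y}$ be the difference with step $y$ in $x_i$, and put
$$|u|_{i,\sigma}=\sup_{y>0}y^{-\sigma}\|\Delta_{i,y}^{\lceil\sigma\rceil}u\|_q .$$
Thus $|u|_{i,0}=\|u\|_q$, and $|u|_{i,\sigma}=\|\partial_i^\sigma u\|_q$ for integer $\sigma$ and $q>1$. We write $\lesssim$ for an inequality up to a constant, and $\lessapprox$ for one up to a constant times a power of $\log N$. Throughout, $N$ is large.

Let $B=B(\mathbf s,p)$ be the Besov body with smoothness $s_i$ in $x_i$ and integrability index $p$ (Appendix 0). Let $B^+$ be the set of its non-negative members. Put
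$$a=\sum_i1/s_i,\qquad\gamma=1-a/p .$$
We call $(\mathbf s,p)$ *admissible* if $a<p\le q$ and $0<s_i\le r$, where $r\ge2$ is the regularity of the wavelets. Then $0<\gamma<1$, and $\gamma s_i$ is the Hölder–Zygmund exponent of the class in $x_i$. Define
$$t=N^{-1/(2\gamma+a)},\qquad t_1=N^{-1/(2+a)},\qquad\delta=t^\gamma=N^{-1/2}t^{-a/2},$$
$$R_{i,\sigma}=\max\{\delta\,t^{a/q-\sigma/s_i},\ t_1^{1-\sigma/s_i}\}.\tag1$$
The two terms are the sparse and dense rates.

Let $\hat f$ be the thresholding estimator of Appendix 0. It does not depend on $\mathbf s,p,q,i$ or $\sigma$. The following benchmark is of a standard kind.

**Proposition 1.** *Let $(\mathbf s,p)$ be admissible and $0\le\sigma/s_i<\gamma+a/q$. Then*
$$R_{i,\sigma}\lesssim\inf_{\tilde f}\sup_{f\in B^+}E|\tilde f-f|_{i,\sigma}\le\sup_{f\in B}E|\hat f-f|_{i,\sigma}\lessapprox R_{i,\sigma},$$
*where the infimum is over all estimators.*

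**Theorem 1.** *Let $d\ge1$ and $0<\varepsilon\le N^{-\log N}$. For all admissible $(\mathbf s,p)$, all $i$ and all $0\le\sigma\le1/q$,*
$$\sup_{f\in B^+}E|\hat f_{+,\varepsilon}-f|_{i,\sigma}\lessapprox R_{i,\sigma}.$$

For larger $\sigma$ we consider functions which are smoother in one unknown coordinate.

**Assumption (A).** Let $d\ge2$ and $s<S$. Let $B_i$ be the body with index $p$, smoothness $S$ in $x_i$ and smoothness $s$ in the other variables. These parameters are admissible, and $\max\{2,\sigma\}\le\gamma s$.

The quantities $a,\gamma,t,\delta$ are the same for all $B_i$. So are the rates $R_0:=R_{i,0}$ and $R_1:=R_{i,\sigma}$ computed for $B_i$. Put
$$h=t^{1/s},\qquad H=t^{1/S},\qquad\text{so that } t^a=Hh^{d-1},$$
and associate with an estimator $\tilde f$ the two risks
$$\mathcal E_0=\max_i\sup_{f\in B_i^+}E\|\tilde f-f\|_q,\qquad\mathcal E_1=\max_i\sup_{f\in B_i^+}E|\tilde f-f|_{i,\sigma}.$$
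The signed estimator $\hat f$ has $\mathcal E_0\lessapprox R_0$ and $\mathcal E_1\lessapprox R_1$.

**Theorem 2.** *Assume (A) and $\sigma>0$. Every non-negative estimator satisfies $\mathcal E_0\gtrsim R_0$, $\mathcal E_1\gtrsim R_1$, and at least one of the following:*

*(i) $\mathcal E_0\gtrsim\delta$;*

*(ii) for some $w\in[h,1]$, both $\mathcal E_0\gtrsim\delta w^{d/q}$ and $\mathcal E_1\gtrsim\delta w^{d/q-\sigma}/\log N$.*

**Theorem 3.** *Assume (A), $1\le p\le2\le q$ and $\sigma\ge1/q$. Then:*

*(i) some non-negative estimator has $\mathcal E_0\lessapprox\delta$ and $\mathcal E_1\lessapprox R_1$;*

*(ii) for every $w=w_N\in[h,1]$, some non-negative estimator has*
$$\mathcal E_0\lessapprox R_0+\delta w^{d/q},\qquad\mathcal E_1\lessapprox R_1+\delta w^{d/q-\sigma}.$$

Under the hypotheses of Theorem 3, the two theorems determine all attainable pairs of rates, up to logarithms.

## 3 Applications

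### 3.1 Sharpness of the order $1/q$

**Corollary 1.** *Let $d\ge2$, $1\le q<\infty$ and $\sigma>1/q$. If $r$ is large enough, there are two admissible classes (possibly with $p<1$) and $c>0$ with the following property. Every non-negative estimator exceeds the rate (1) by a factor $N^c$ on the non-negative members of one of these classes, in one of the losses $\|\cdot\|_q$, $|\cdot|_{1,\sigma}$, $|\cdot|_{2,\sigma}$. The estimator $\hat f$ attains all these rates up to logarithms.*

### 3.2 The exact price in the sparse zone

**Corollary 2.** *Assume (A), $1\le p\le2$ and $q\ge p(2+a)/a$. Then, up to logarithmic factors,*
$$\inf_{\tilde f\ge0}\max\Big\{\frac{\mathcal E_0}{R_0},\frac{\mathcal E_1}{R_1}\Big\}=N^\kappa,\qquad\kappa=\frac{1/s-1/S}{2\gamma+a}\Big(\min\Big\{\sigma,\frac dq\Big\}-\frac1q\Big)_+ .$$

The exponent vanishes up to $\sigma=1/q$, grows linearly up to $\sigma=d/q$, and is constant afterwards.

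### 3.3 First derivatives in $L_2$

**Corollary 3.** *Let $d=p=q=2$, $s\ge3$ and $4s^2\le S\le r$. Up to logarithmic factors, the infimum of*
$$\max_{i=1,2}\ \sup_{f\in B_i^+}E\big(\|\tilde f-f\|_2+\|\partial_i(\tilde f-f)\|_2\big)$$
*is $N^{-(1-1/S)/(2+a)}$ over all estimators. Over non-negative estimators it is the polynomially larger $N^{-(2-a)/4}$.*

For $s=3$ and $S\to\infty$, the two exponents tend to $3/7$ and $5/12$.

## 4 Proofs

We use $u_j$, $[u]_{j,p}$, $\nu(j)$ and $\lambda$ from Appendix 0. We write $b=\sigma/s_i$ and $x_-=\max\{-x,0\}$. A probability is *negligible* if it is smaller than every power of $1/N$.

### 4.1 Preliminary lemmata

**Lemma 1.** *Under the hypotheses of Proposition 1, let $e\in2B$ have all its wavelet coefficients $O(\lambda)$. Then $|e|_{i,\sigma}\lessapprox R_{i,\sigma}$ and $\|e\|_\infty\lessapprox\delta$.*

*Proof.* Put $z=2^{-\nu(j)}$, so that $2^{|j|}\le z^{-a}$ and $2^{j_i\sigma}\le z^{-b}$. Then
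$$[e]_{j,\infty}\lesssim\min\{z^\gamma,\lambda z^{-a/2}\},\qquad[e]_{j,q}\le\min\big\{[e]_{j,\infty},\ [e]_{j,p}^{p/q}[e]_{j,\infty}^{1-p/q}\big\}.$$
By (11),
$$|e_j|_{i,\sigma}\lessapprox\begin{cases}z^{\gamma+a/q-b},&z\le t,\\ G(z):=z^{p/q-b}(N^{-1/2}z^{-a/2})^{1-p/q},&t\le z\le t_1,\\ N^{-1/2}z^{-a/2-b},&z\ge t_1.\end{cases}\tag2$$
These three powers of $z$ agree at the junctions. The first is increasing and the last is decreasing. The maximum is therefore $\max\{G(t),G(t_1)\}=R_{i,\sigma}$.

There are $O((n+1)^d)$ levels with $\nu(j)\le n$, so summation over $j$ costs only logarithms. Summing the bound for $[e]_{j,\infty}$ gives the second claim. □

The first bound in (2) holds for every $z$, without logarithms and without the assumption on the coefficients. Hence $|f|_{i,\sigma}\lesssim1$ on $B$.

For real $n\ge0$, let $\mathcal Q_n$ be the partition into dyadic boxes with sides $\ell_i=2^{-\lfloor n/s_i\rfloor}$. Their volume is of order $2^{-an}$. Let $\operatorname{osc}(u,Q)$ be the error of best uniform approximation of $u$ on $Q$ by polynomials of degree less than $r$. Put $u^{\le n}=\sum_{\nu(j)\le n}u_j$ and $u^{>n}=u-u^{\le n}$.

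**Lemma 2.** *Let $(\mathbf s,p)$ be admissible and $u\in2B$. With sequence norms taken over $Q\in\mathcal Q_n$,*
$$\big\|\operatorname{osc}(u,Q)\big\|_{\ell_p}+\big\|\sup_Q|u^{>n}|\big\|_{\ell_p}\lesssim(n+1)^C2^{-\gamma n},\tag3$$
$$\big\|\sup_Q|u^{\le n}|\big\|_{\ell_2}\lesssim(n+1)^d\,2^{an/2}\|u\|_2.\tag4$$

*Proof.* Let $m_j(Q)$ be $2^{|j|/2}$ times the largest modulus of a coefficient of $u_j$ whose wavelet has support meeting $Q$. On $Q$ we have $|\partial^\alpha u_j|\lesssim2^{j\cdot\alpha}m_j(Q)$ for $|\alpha|\le r$. The number of boxes met by one support is at most a constant times
$$\prod_i\max\{1,2^{n/s_i-j_i}\}\le2^{a\max\{n,\nu(j)\}-|j|}.$$
Hence, for each $\rho>0$,
$$\|m_j\|_{\ell_\rho}\lesssim2^{a\max\{n,\nu(j)\}/\rho}[u]_{j,\rho}.$$
Taking $\rho=2$ and summing over $\nu(j)\le n$ gives (4).

Now take $\rho=p$. A level with $\nu(j)>n$ contributes $O(2^{-\gamma\nu(j)})$ to either term of (3). If $\nu(j)\le n$, Taylor's formula and $s_i\le r$ give
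$$\operatorname{osc}(u_j,Q)\lesssim\max_i(2^{j_i}\ell_i)^r\,m_j(Q)\lesssim2^{\nu(j)-n}m_j(Q),$$
so the level contributes $O(2^{-\gamma n})$. Sum these bounds, using $p$-th powers if $p<1$. □

*Proof of Proposition 1.* Let $\Omega$ be the event that all empirical coefficients with $2^{|j|}\le N$ are within $\lambda$ of the true ones. Its complement is negligible. At the other levels the true coefficients are at most $2^{-|j|/2}\le\lambda$.

On $\Omega$, each coefficient of $e=\hat f-f$ is therefore bounded by $\min\{|\theta|,3\lambda\}$, where $\theta$ is the corresponding coefficient of $f$. So Lemma 1 applies. Since $E|e|_{i,\sigma}^2\le N^C$, the complement of $\Omega$ does not affect the rate. This is the argument of [Donoho *et al.* (1995)].

For the lower bound, take $z\in\{t,t_1\}$ and $j_l=\lceil s_l^{-1}\log_2(1/z)\rceil$. Let $\Lambda$ consist of one index of level $j$ if $z=t$, and of all of them if $z=t_1$. For small $c>0$, the functions
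$$c+cN^{-1/2}\sum_{\mu\in\Lambda}\pm\psi_{j\mu}$$
belong to $B^+$. With independent uniform signs, each coefficient has Bayes absolute error $\gtrsim N^{-1/2}$. By Hölder's inequality and (11), the Bayes risk is at least a constant times
$$z^{-b-a/2+a/q}|\Lambda|^{1/q}N^{-1/2}.$$
The two choices of $z$ give the two terms of (1). □

### 4.2 Proofs of main results

*Proof of Theorem 1.* Note that $b\le a/q$. By (11), applied also to first derivatives, $f\in B$ satisfies
$$|\Phi_\varepsilon*f-f|_{i,\sigma}\lesssim\sum_j\min\{1,\varepsilon2^{a\nu(j)}\}\,2^{-\gamma\nu(j)}\lesssim\varepsilon^c$$
for some $c>0$. Convolution does not increase the seminorm. Neither does truncation, since $\lceil\sigma\rceil\le1$, so we may again discard the complement of $\Omega$.

Write $g=\hat f$ and $e=g-f$. As $g_+-f=e+g_-$, it remains to prove $|g_-|_{i,\sigma}\lessapprox R_{i,\sigma}$ on $\Omega$. Since $f\ge0$, we have $g_-\le|e|$.

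*Step 1: slicing by height.* Let $n_1=\lceil\log_2(1/t_1)\rceil$, $n_0=\lfloor\log_2(1/t)\rfloor$ and
$$A_n=(\log N)^KN^{-1/2}2^{an/2}.$$
For a large constant $K$ we have $\|e\|_\infty\le A_{n_0}$, and $\|e^{\le n}\|_\infty\le A_{n-1}/2$ for $n\le n_0$. Thus $g_-=\sum_{n=n_1}^{n_0}\tau_n(g)$, where
$$\tau_{n_1}(x)=\min\{x_-,A_{n_1}\},\qquad\tau_n(x)=\min\{x_-,A_n\}-\min\{x_-,A_{n-1}\}\quad(n>n_1).$$
Each $\tau_n$ is piecewise linear and 1-Lipschitz, with values in $[0,A_n]$.

Let $U_n$ be the union of the $M_n$ boxes of $\mathcal Q_n$ on which $\tau_n(g)\not\equiv0$. We claim that
$$A_nM_n^{1/p}\lessapprox2^{-\gamma n}.\tag5$$
For $n>n_1$ each such box has $\sup_Q|e^{>n}|\ge A_{n-1}/2$, so (3) applies. For $n=n_1$ use $M_n\le2^{an}$ and $A_n\lessapprox2^{-n}$.

*Step 2: functions of bounded variation on boxes.* Suppose that on each $Q\in\mathcal Q_m$ a function $v$ is bounded by $c_Q$ and has variation $O(c_Q)$ along every segment in direction $i$. Then
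$$\|\Delta_{i,y}v\|_q^q\lesssim\min\{1,y/\ell_i\}\sum_Q|Q|c_Q^q .$$
This is clear for $y\ge\ell_i$. For $y<\ell_i$, at most two of the functions $\Delta_{i,y}(v1_Q)$ are non-zero at any point. Each is bounded by $2c_Q$ and has $L_1$ norm $O(c_Q|Q|y/\ell_i)$, which proves the inequality. Because $\sigma\le1/q$, it follows that
$$|v|_{i,\sigma}\lesssim2^{m(b-a/q)}\|c_Q\|_{\ell_q}.\tag6$$

*Step 3: telescoping.* We treat truncation through piecewise polynomials, in the spirit of [Oswald (1992)]. On each $Q\in\mathcal Q_m$, let $P_m$ be a best uniform approximation to $g$ of degree less than $r$. By (3), $P_m\to g$ uniformly. Hence $\tau_n(g)=\sum_{m\ge n}v_m$, where
$$v_n=1_{U_n}\tau_n(P_n),\qquad v_m=1_{U_n}\big(\tau_n(P_m)-\tau_n(P_{m-1})\big)\quad(m>n).$$
Along a segment in $Q\in\mathcal Q_m$, the function $v_m$ consists of $O(1)$ polynomial pieces of bounded degree. Its variation is therefore at most a constant times its supremum.

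For $m=n$ we can take $c_Q=A_n$ on $U_n$ and zero elsewhere. For $m>n$ we can take $c_Q=\min\{A_n,2\operatorname{osc}(g,Q')\}$, where $Q'\in\mathcal Q_{m-1}$ contains $Q$. By (3) and (5), in both cases
$$\|c_Q\|_{\ell_\infty}\le A_n,\qquad\|c_Q\|_{\ell_p}\lessapprox(m+1)^C2^{-\gamma m}.$$
We have $a+\gamma p=p$ and $b<p/q$. So (6) gives
$$|\tau_n(g)|_{i,\sigma}\lessapprox A_n^{1-p/q}\sum_{m\ge n}(m+1)^C2^{m(b-p/q)}\lessapprox G(2^{-n})\le R_{i,\sigma}.$$
There are $O(\log N)$ slices, and the theorem follows. □

*Proof of Theorem 2.* The bounds $\mathcal E_0\gtrsim R_0$ and $\mathcal E_1\gtrsim R_1$ come from Proposition 1. We may assume that both risks are finite.

*Step 1: a dip and $d$ needles.* Choose $\varphi\in C_0^\infty(\mathbb R)$ with $r$ vanishing moments and $\varphi=1$ near $0$. After a dilation, $\varphi=1$ on $[-K,K]$, where $4K^2-1\ge\|\varphi\|_\infty^d$. For a small constant $c>0$ and $x\in[-\frac12,\frac12)^d$, put
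$$g(x)=c\delta\Big(h^{-2}\sum_l\sin^2\pi x_l-1\Big),\qquad f_i(x)=g(x)+c\delta\,\varphi\Big(\frac{x_i}H\Big)\prod_{l\ne i}\varphi\Big(\frac{x_l}h\Big).$$
If $|x|_\infty\le Kh$, then $f_i=g+c\delta\ge0$. Elsewhere $g\ge c\delta(4K^2-1)$, so again $f_i\ge0$. On the other hand, $g\le-c\delta/2$ on a cube $Q_0$ of side comparable to $h$.

We check that $f_i\in B_i$. Since $\gamma s\ge2$, we have $\delta\le h^2$. Thus $g$ is a sum of univariate functions with $C^r$ norm $O(c)$, and $[g]_{j,p}\lesssim c2^{-\nu(j)}$. In one variable,
$$[\varphi(\cdot/\ell)]_{j,p}\lesssim\ell^{1/p}\min\{1,(2^j\ell)^{-r}\}.$$
Indeed, for $2^j\ell\ge1$ there are $O(2^j\ell)$ non-zero coefficients, each $O(2^{-j/2}(2^j\ell)^{-r})$. For $2^j\ell<1$ there are $O(1)$, each $O(2^{-j/2}(2^j\ell)^{r+1})$ by the moments of $\varphi$, and $1/p<r$. Multiplying over the coordinates and using $s_l\le r$,
$$[f_i-g]_{j,p}\lesssim c\delta t^{a/p}\min_l(2^{j_ls_l}t)^{-1}=c2^{-\nu(j)}.$$
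So $f_i\in B_i^+$ for small $c$. By scaling,
$$\|f_i-g\|_2\lesssim cN^{-1/2},\qquad\|f_i-g\|_q\lesssim R_0,\qquad|f_i-g|_{i,\sigma}\lesssim R_1.\tag7$$

*Step 2: one outcome serves all $i$.* The total variation distance between the laws $P_{f_i}$ and $P_g$ is at most $\sqrt N\|f_i-g\|_2$. This is at most $1/(4d)$ for small $c$. By Markov's inequality, the event
$$\|\tilde f-f_i\|_q\le8d\,\mathcal E_0,\qquad|\tilde f-f_i|_{i,\sigma}\le8d\,\mathcal E_1$$
has $P_g$-probability at least $1-1/(2d)$. Hence these $d$ events have a common outcome. For that outcome, (7) and $\tilde f\ge0$ show that $u=\tilde f-g$ satisfies
$$\|u\|_q\lesssim\mathcal E_0,\qquad\sum_i|u|_{i,\sigma}\lesssim\mathcal E_1,\qquad u\ge c\delta/2\ \text{ on }Q_0 .$$

*Step 3: the cost of filling the dip.* Let $T_m$ be the approximations (12) of $u$. Given $w\in[h,1]$, choose $m_0\le m_1$ with $2^{-m_0}\asymp w$ and $2^{-m_1}\asymp h$. Then
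$$\delta\lesssim h^{-d/q}\|u\|_{L_q(Q_0)}\lesssim h^{-d/q}\|u-T_{m_1}\|_q+\|T_{m_0}\|_\infty+\sum_{m_0\le m<m_1}\|T_{m+1}-T_m\|_\infty .$$
By (12) and (13), for every $w\in[h,1]$,
$$\delta\le C\mathcal E_0w^{-d/q}+C\mathcal E_1\big(h^{\sigma-d/q}+w^{\sigma-d/q}\big)\log N.\tag8$$

Define $w$ by $\delta w^{d/q}=2C\mathcal E_0$. Since $\mathcal E_0\gtrsim\delta(Hh^{d-1})^{1/q}$ and $H/h\to\infty$, we have $w\ge h$. If $w>1$, then (i) holds. Otherwise (8) gives
$$\mathcal E_1\gtrsim\delta\min\{h^{d/q-\sigma},w^{d/q-\sigma}\}/\log N,$$
and (ii) holds with either $w$ or $h$. □

The main part of Theorem 3 is the following construction. It shows that no configuration of dips is essentially more expensive than the single one above.

**Lemma 3.** *Assume the hypotheses of Theorem 3. Let $J\subset\{1,\dots,d\}$ be non-empty, and let $f_i\in B_i^+$, $i\in J$, satisfy $\|f_i-f_l\|_2\lesssim\lambda$. For each $w\in[h,1]$ there is $F\ge0$ such that, for all $i\in J$,*
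$$\|F-f_i\|_q\lessapprox R_0+\delta w^{d/q},\qquad|F-f_i|_{i,\sigma}\lessapprox R_1+\delta w^{d/q-\sigma}.$$
*Moreover, $\|F\|_q+\max_{l\le d}|F|_{l,\sigma}\le N^C$.*

*Proof.* Put $n=\log_2(1/t)$. Changing $h,H,w$ by bounded factors, we may take $h=2^{-\lfloor n/s\rfloor}$, $H=2^{-\lfloor n/S\rfloor}$ and $w\in[h,1]$ dyadic. A *cube* is a closed dyadic cube of side $h$. An *$i$-needle* is a box of the partition $\mathcal Q_n$ for $B_i$. It is a row of $H/h$ cubes in direction $i$.

*Step 1: a common smooth part.* At each level $j$, choose $i\in J$ for which the weight $\nu(j)$ of $B_i$ is largest, and set $g_j=(f_i)_j$. Then $g=\sum_jg_j$ belongs to $B(\mathbf s^J,p)$, where $\mathbf s^J$ equals $S$ on $J$ and $s$ elsewhere.

For $i\in J$ we have $g-f_i\in2B_i$ and $\|g-f_i\|_2^2\le\sum_{l\in J}\|f_l-f_i\|_2^2\lesssim\lambda^2$. Lemma 1 gives
$$\|g-f_i\|_q\lessapprox R_0,\qquad|g-f_i|_{i,\sigma}\lessapprox R_1 .$$
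Since $g_-\le|g-f_i|$ and $p\le2$, inequalities (3) and (4) give
$$\sum_{i\text{-needles }Q}\ \sup_Qg_-^2\lessapprox\delta^2,\qquad i\in J.\tag9$$
Consider the heights $A=2^m/N$, $m\ge0$, which are smaller than $\|g_-\|_\infty$. There are $O(\log N)$ of them, and each satisfies $A\lessapprox\delta$. Fix one, and put $M=(\delta/A)^2$.

*Step 2: a cover of $\{g<-A\}$ with small boundary.* Call a box $Q$ of the partition $\mathcal Q_n$ for $\mathbf s^J$ *bad* if $\operatorname{osc}(g,Q)>A/4$. Put $a_J=\sum_l1/s_l^J$. By (3), the number of bad boxes is
$$\lessapprox A^{-p}t^{p-a_J}=(\delta/A)^p\,t^{a-a_J}.$$
For $i\in J$, each box consists of $O(t^{a_J-a})$ $i$-needles. So the bad boxes contain $\lessapprox(\delta/A)^p\lessapprox M$ $i$-needles.

On every other box $Q$, choose a polynomial $P_Q$ of degree less than $r$ with $|g-P_Q|\le A/4$. Let $U$ consist of all cubes of the bad boxes, together with those cubes of the other boxes whose interior meets $\{P_Q<-3A/4\}$. Then $U$ covers the open set $\{g<-A\}$. Every cube of the second kind meets $\{g<-A/2\}$. By (9), for each $i\in J$ the cubes of $U$ lie in $\lessapprox M$ $i$-needles.

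Within one such needle, the cubes of $U$ form $O(1)$ runs of consecutive cubes. This is obvious in a bad box. In any other box, the part of $\{P_Q<-3A/4\}$ inside the open needle has $O(1)$ connected components (Appendix 0), and each component selects one run.

Call a face a *wall* if it is normal to a direction in $J$ and separates a cube of $U$ from a cube not in $U$. Every wall is an end of a run. Therefore
$$|U|\lessapprox Mt^a,\qquad\#\{\text{walls}\}\lessapprox M.$$

*Step 3: coarsening and smoothing.* A *cell* is a dyadic box with side $w$ in the directions of $J$ and side $h$ in the others. Let $V$ be the union of the cells which contain a cube of $U$.

Any two cubes of a cell are joined within it by steps in directions of $J$. Hence a cell of $V$ either lies in $U$ or contains a wall. Likewise, if two cells are adjacent in a direction of $J$ and only one belongs to $V$, their union contains a wall. Each wall is counted $O(1)$ times in this way. Thus, for $i\in J$ and $y>0$,
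$$|V|\lessapprox M(t^a+w^d),\qquad\|\Delta_{i,y}1_V\|_q^q\lessapprox Mw^{d-1}y .$$

Let $\Psi$ be a product of smooth even probability densities, scaled so that it is supported in a centred copy of a cell. Put $v_A=1_V*\Psi$. Then $v_A\ge0$ everywhere, $v_A\ge2^{-d}$ on $V$, and $\|v_A\|_q\le|V|^{1/q}$.

Let $k=\lceil\sigma\rceil$ and $i\in J$. The function $\partial_i^k\Psi$ has integral zero in $x_i$, so
$$\|\partial_i^kv_A\|_q\lesssim w^{-k}\sup_{0<y\le w}\|\Delta_{i,y}1_V\|_q .$$
It follows that
$$\|\Delta_{i,y}^kv_A\|_q\lessapprox(Mw^d)^{1/q}\min\{(y/w)^k,(y/w)^{1/q}\}.$$
As $1/q\le\sigma\le k$, we obtain $|v_A|_{i,\sigma}\lessapprox M^{1/q}w^{d/q-\sigma}$.

*Step 4: summation.* Put
$$F=g+N^{-1}+2^{d+1}\sum_AAv_A .$$
If $g(x)<-1/N$, some height satisfies $A<-g(x)\le2A$, and its term is at least $2A$ at $x$. Hence $F\ge0$.

Since $q\ge2$, we have $AM^{1/q}=\delta(A/\delta)^{1-2/q}\lessapprox\delta$. Together with $N^{-1}+\delta t^{a/q}\lesssim R_0$, this gives the two error bounds. The last assertion follows from $\|g\|_q+|g|_{l,\sigma}\lesssim1$, which holds because $\sigma\le\gamma s$, and from $|v_A|_{l,\sigma}\lesssim h^{-\sigma}$. □

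*Proof of Theorem 3.* For (i), take $\hat f+\|\hat f_-\|_\infty$. The added constant does not change $|\cdot|_{i,\sigma}$, and on $\Omega$ it is $\lessapprox\delta$ by Lemma 1.

For (ii), we find functions satisfying the hypotheses of Lemma 3 by means of affine tests between convex sets. For such tests and their use in adaptation see [Goldenshluger *et al.* (2015)] and [Juditsky *et al.* (2021)].

Adding and subtracting an independent noise splits $Y$ into independent observations $Y',Y''$, each with noise level $(2/N)^{1/2}$. Round the empirical coefficients of $Y'$ with $2^{|j|}\le N$ to the nearest multiples of $\lambda$. Let $\mathcal C_i$ be the set of members of $B_i^+$ whose corresponding coefficients are within $2\lambda$ of these values. It is compact in $L_2$, and convex because $p\ge1$. Lemma 1 applies to the difference of any two of its members. If the true $f$ lies in $B_{i_0}^+$, then $f\in\mathcal C_{i_0}$ except with negligible probability.

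For each non-empty set $J$ of indices with $\mathcal C_i\neq\emptyset$, choose $f_i\in\mathcal C_i$, $i\in J$, to minimize
$$D_J^2=\sum_{i\in J}\|v_i\|_2^2,\qquad v_i=f_i-\bar f,\qquad\bar f=|J|^{-1}\sum_{i\in J}f_i .$$
Then $f_i$ is the projection of $\bar f$ on $\mathcal C_i$, so $\langle v_i,f'-f_i\rangle\ge0$ for all $f'\in\mathcal C_i$. Put
$$Z_i^J=\int v_i\,dY''-\langle v_i,f_i\rangle .$$
Since $\sum_iv_i=0$, we have $\sum_iZ_i^J=-D_J^2$. Conditioning on $Y'$ shows that, except with negligible probability, $Z_{i_0}^J\ge-\lambda D_J$ for all $J\ni i_0$.

Start with $J=\{i:\mathcal C_i\ne\emptyset\}$, and output zero if this set is empty. While $D_J>d\lambda$, delete an index with the smallest $Z_i^J$. That value is at most $-D_J^2/d<-\lambda D_J$. So, outside the negligible events, $i_0$ is never deleted. The procedure stops, because $D_J=0$ for a singleton.

At the end, Lemma 3 applies to $(f_i)_{i\in J}$, and we output $F$. The output depends only on the rounded coefficients and on $J$, so it is measurable. Lemma 1 for $f-f_{i_0}$ and Lemma 3 for $F-f_{i_0}$ give the required bounds. On the negligible events both losses are at most a power of $N$. □

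### 4.3 Proofs of corollaries

Comparing exponents shows that the first term in (1) dominates exactly when
$$(2+a)/q\le(1-\gamma)(1+2b/a).\tag{10}$$
Also, $R_0/\delta=\max\{t^{a/q},t^{a(1-\gamma)/(2+a)}\}$ is always a negative power of $N$.

*Proof of Corollary 1.* First let $d=2$. In case (i) of Theorem 2, $\mathcal E_0/R_0$ is polynomially large. In case (ii),
$$\mathcal E_1\gtrsim\delta h^{(2/q-\sigma)_+}/\log N .$$
It therefore suffices to satisfy (A) with $R_1$ polynomially smaller than $\delta h^{(2/q-\sigma)_+}$.

If $\sigma\ge2/q$, take $p=1$ and $s=\max\{2,\sigma\}+2$. Then $\gamma s\ge s-2$, so (A) holds. As $S\to\infty$, the exponents of $R_1/\delta$ and $R_0/\delta$ have the same negative limit. A large $S$ therefore suffices.

If $1/q<\sigma<2/q$, take a small $\eta>0$ and put
$$s=2/\eta,\qquad S=(1+\eta)s,\qquad p=a/(1-\eta).$$
Then $a<\eta=\gamma$ and $\gamma s=2$, so (A) holds. Here $b/a=\sigma/(2+\eta)$. As $\eta\to0$, the two sides of (10) tend to $2/q$ and $1+\sigma>2/q$. Hence, for small $\eta$,
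$$R_1=\delta(Hh)^{1/q}H^{-\sigma}=\delta h^{2/q-\sigma}(h/H)^{\sigma-1/q},$$
as required.

For $d>2$, give the additional variables a large smoothness $T$. The new classes contain the bivariate ones. When $f$ depends only on $x_1,x_2$, the observation consists of the bivariate one and independent noise. Averaging an estimator over $x_3,\dots,x_d$ preserves positivity and does not increase the losses. So the bivariate lower bound persists. As $T\to\infty$, the exponents in (1) tend to the bivariate ones, and a polynomial gap remains for large $T$.

The assertion about $\hat f$ is Proposition 1. □

*Proof of Corollary 2.* For $\sigma\le1/q$, use Theorem 1 and Proposition 1. Let $\sigma>1/q$. The condition on $q$ implies $q>2$, and it implies (10) for every $b\ge0$. Thus $R_0=\delta(Hh^{d-1})^{1/q}$ and $R_1=R_0H^{-\sigma}$.

By Theorems 2 and 3, the infimum equals, up to logarithms, the larger of $1$ and
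$$\min_{h\le w\le1}\Big(\frac{w^d}{Hh^{d-1}}\Big)^{1/q}\max\{1,(H/w)^\sigma\}.$$
Alternative (i) corresponds to $w=1$. For $\sigma\le d/q$ the minimum is $(H/h)^{\sigma-1/q}$, attained at $w=h$. For $\sigma\ge d/q$ it is $(H/h)^{(d-1)/q}$, attained at $w=H$. □

*Proof of Corollary 3.* Here $\sigma=1=d/q$ and $\gamma s=s-(1+s/S)/2\ge2$, so (A) holds. We have
$$\delta=N^{-(2-a)/4},\qquad R_0\le R_1=N^{-(1-1/S)/(2+a)}.$$
Since $a^2>s^{-2}\ge4/S$, the rate $R_1$ is polynomially smaller than $\delta$. Proposition 1 gives the unrestricted rate. Both alternatives of Theorem 2 give $\mathcal E_0+\mathcal E_1\gtrsim\delta/\log N$, and Theorem 3(i) gives the matching upper bound. □

## 5 Remarks

The price arises only when positivity and adaptation are required together. If $i$ is known, any member of $\mathcal C_i$ is a non-negative estimator attaining both rates up to logarithms. If signs are allowed, $\hat f$ attains them without knowing $i$.

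The functions used in the lower bounds are at most $1$. Theorem 2 therefore also holds under the two-sided constraint $0\le f\le1$.

The proofs work for bodies of any fixed radius. For $p\ge1$, a classical anisotropic Nikol'skiĭ ball lies in such a body, and it contains our test functions when $c$ is small. The results with $p\ge1$ thus hold for these balls as well.

We have not determined the logarithmic factors, or the exact price outside the hypotheses of Theorems 1 and 3. The lower bound uses anisotropic classes and coordinatewise losses, and makes no assertion about the isotropic scale. It also does not transfer directly to density estimation, where the noise is small near the zeros of $f$.

## Appendix 0. Preliminaries and notation

Constants may depend on $d,p,q,\sigma,\mathbf s$, the wavelet and the fixed kernels. They do not depend on $N$, $f$, $w$ or the estimator.

Take periodized compactly supported orthonormal wavelets of class $C^r$ with $r$ vanishing moments. Level $0$ consists of the constant function, and level $j\ge1$ has $2^{j-1}$ members. Their tensor products $\psi_{j\mu}$, $j\in\mathbb N_0^d$, form an orthonormal basis of $L_2(\mathbb T^d)$. For a function $u$ with coefficients $\theta_{j\mu}$, put
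$$u_j=\sum_\mu\theta_{j\mu}\psi_{j\mu},\qquad|j|=\sum_ij_i,\qquad[u]_{j,p}=2^{|j|(1/2-1/p)}\|(\theta_{j\mu})_\mu\|_{\ell_p}.$$
With $\nu(j)=\max_is_ij_i$, define
$$B(\mathbf s,p)=\{f:\ [f]_{j,p}\le2^{-\nu(j)}\text{ for all }j\}.$$
These are periodic bodies of the anisotropic hyperbolic Besov type studied in [Schäfer *et al.* (2019)], with fine index $\infty$.

Put $\lambda=N^{-1/2}\log N$. The estimator $\hat f$ keeps the empirical coefficient $\int\psi_{j\mu}\,dY$ if $2^{|j|}\le N$ and its modulus exceeds $2\lambda$. All its other coefficients are zero.

We use three standard facts.

*Wavelet estimates.* For $|\alpha|\le r$ and $0\le\sigma\le r$,
$$\|\partial^\alpha u_j\|_q\lesssim2^{j\cdot\alpha}[u]_{j,q},\qquad|u_j|_{i,\sigma}\lesssim2^{j_i\sigma}[u]_{j,q}\lesssim|u|_{i,\sigma}.\tag{11}$$
The last inequality requires $j_i\ge1$. The first holds for $q=\infty$ too.

*Jackson's and Nikol'skiĭ's inequalities* [Nikol'skiĭ (1975)]. For $\sigma>0$ and $u\in L_q$, there are trigonometric polynomials $T_m$ of degree at most $2^m$ in each variable with
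$$\|u-T_m\|_q\lesssim2^{-m\sigma}\sum_i|u|_{i,\sigma}.\tag{12}$$
Every trigonometric polynomial $T$ of that degree satisfies
$$\|T\|_\infty\lesssim2^{md/q}\|T\|_q.\tag{13}$$

*Connected components* [Warren (1968)]. A subset of $\mathbb R^d$ defined by $2d+1$ strict polynomial inequalities of degree at most $r$ has at most $C(d,r)$ connected components.
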